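\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\G{{\cal G}}
\def\PP{{\mathbb P}}
\def\QQ{{\mathbb Q}}
\def\eps{\varepsilon}

\title{Optimal filtering of the volatility of a diffusion process\\ with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar diffusion is observed $n$ times on a fixed interval, and its volatility function is unknown, with H\"older smoothness $\beta\ge1$. We determine how accurately a recursive filter that keeps $M$ bits between observations can estimate the current volatility. For $M\ge C\log n$ the minimax mean squared error has the exact order
\[
(nM)^{-\beta/(\beta+1)}+n^{-2\beta/(2\beta+1)}.
\]
Thus a filter attains the classical rate of local polynomial estimation if and only if its memory is at least of order $n^{1/(2\beta+1)}$ bits, and no stable recursion of fixed dimension attains that rate. The optimal filter stores local Taylor polynomials with a precision that decreases with their distance from the current state. For $M\ge C\log^2n$ we also construct a filter that needs neither $\beta$ nor a bandwidth and has the same rate on average over time.
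\end{abstract}

\section{Introduction}

There are two standard ways to estimate the spot volatility of a diffusion from $n$ observations on a fixed interval. The first is to average recent squared increments. ARCH filters and exponential smoothing do this with a few state variables, and their mean squared error is of order $n^{-1/2}$; see Nelson and Foster (1994) and Figueroa-L\'opez and Li (2020). The second uses the fact that the volatility is a function $g(X_t)$ of the state, and regresses squared increments on the level; see Florens-Zmirou (1993), Jacod (2000) and Fan and Zhang (2003). For $g$ of smoothness $\beta$, the minimax squared error is then of order $n^{-2\beta/(2\beta+1)}$, as shown by Hoffmann (1999). This is faster, but the estimator draws on all past visits to the current level and needs a bandwidth.

Shoji (2006) aims at the advantages of both. He puts the volatility and its derivatives into a small state vector and updates it recursively, as a bandwidth-free competitor of the local linear estimator. No rate is given. Moreover, the slope in his recursion is an affine function of $X_t$ that is never corrected by the squared increments, and the consistency proof leaves out the jumps made when an auxiliary process is reset at the sampling times. We therefore use none of his results. We keep his idea of carrying Taylor coefficients in the state, and the questions behind it. Can a recursive filter be as accurate as local polynomial regression? How large must its state be? Can it do without a bandwidth?

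This paper answers these questions at the level of rates. With $M$ bits of state, the best mean squared error is of order
\begin{equation}\label{rate}
r_\beta(n,M)=(nM)^{-\beta/(\beta+1)}+n^{-2\beta/(2\beta+1)},
\end{equation}
with no logarithmic factor in either bound. Not knowing $\beta$ costs only a constant factor in the time-averaged error.

The first term has a simple explanation. With $M$ bits one can describe $g$ on about $M$ cells of width $h$. Before the path leaves these cells, it makes about $nMh^2$ observations in each. Balancing the variance $1/(nMh^2)$ against the squared bias $h^{2\beta}$ gives (\ref{rate}). Both halves of this argument need work. For the lower bound, a filter could store parities of many cells and decode them with the help of later data, and the same data determine which cell is asked for. For the upper bound, a cell must average about $M$ visits, which seems to need $\log M$ bits rather than a constant number. We avoid this cost by using the continuity of the path: distant cells can be rounded coarsely, because long excursions are rare.

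The closest result on memory is that of Quan and Lin (2022), for regression with independent covariates. They show that estimating the whole curve in one pass with error $\rho$ takes of order $\rho^{-1/\beta}$ memory units. Zhu and Lafferty (2015) restrict the storage of the final estimate, and Berg et al (2023) survey inference with limited memory. Davis (2023) gives streaming kernel estimators for diffusions. The lower bounds for whole curves reflect the size of the output. A filter outputs a single number, so they do not apply to it, and (\ref{rate}) is in fact much smaller than $M^{-2\beta}$ when $M\ll n^{1/(2\beta+1)}$. We know of no earlier result on the tradeoff between memory and accuracy in volatility filtering.

Section 2 gives the model and constructs the filters. Section 3 states their optimality, and Section 4 draws the consequences for other estimators. Concluding remarks follow, and the proofs are in the appendix.

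\section{Model and filters}\label{model}

We observe $X_{k/n}$, $0\le k\le n$, where
\begin{equation}\label{SDE}
dX_t=\mu(X_t)dt+\sqrt{g(X_t)}\,dB_t,\qquad X_0=0,
\end{equation}
and we want to estimate $g_t=g(X_t)$. Let $\beta\ge1$, $L\ge2$ and $p=\lceil\beta\rceil-1$. The drift is a Borel function with $|\mu|\le L$. The class $\Sigma(\beta,L)$ consists of the functions on $\mathbb R$ with
\[
g\ge1/L,\qquad |g^{(r)}|\le L\quad(0\le r\le p),\qquad |g^{(p)}(x)-g^{(p)}(x')|\le L|x-x'|^{\beta-p}.
\]
An {\em $M$-bit filter} is a recursion
\[
S_k=\Phi_k(S_{k-1},X_{k/n},U)\in\{0,1\}^M,\qquad \hat g_{k/n}=\Psi_k(S_k,X_{k/n},U),
\]
where $S_0$ is fixed, $U$ is an independent random seed, and the maps are measurable. Only the memory kept between observations is charged. Our own filters do not use $U$.

We fix $\bar\beta\ge\beta$. Constants $c,C>0$ depend only on $\bar\beta$ and $L$ unless indicated otherwise, and $n$ is large. For a polynomial $P$, $|P|$ is the largest absolute value of its coefficients.

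\subsection{Known smoothness}\label{known}

Round $X_{k/n}$ down to a multiple of $4^{-\lceil\log_2n\rceil}$, clip it to $[-n,n]$, and call the result $\bar X_k$. With $\bar z=\lceil\log n\rceil^2$, define covariates and responses by
\[
x_i=\bar X_{2i},\qquad Z_i=\min\Big\{\frac n2(\bar X_{2i}-2\bar X_{2i+1}+\bar X_{2i+2})^2,\ \bar z\Big\}.
\]
We use second differences so that, given all the even observations, the $Z_i$ form a regression with fixed design.

Call $(\beta,m,h)$ {\em balanced} if $m\ge1$ and $1/h$ are powers of two, $mh\le1$, and
\[
2^{-2\beta-2}<nmh^{2\beta+2}\le1.
\]
Given such a triple, put $\eps=h^\beta$ and $N=N_0h^2$, where $N_0$ is the power of four in $[n,4n)$. Then
\begin{equation}\label{bal}
h\ge cn^{-1/(2\beta+1)}\ge cn^{-1/3},\qquad 1/N\asymp m\eps^2.
\end{equation}

{\em Batches.} Batch $b\ge1$ consists of the indices $(b-1)N\le i<bN$. It is complete when $x_{bN}$ is read, and its {\em site} is $y_b=\lfloor x_{bN}/h\rfloor$. Put $v_i=x_i/h-y_b$. The batch is {\em regular} if all $|v_i|\le C_0$ and $N^{-1}\sum_iP(v_i)^2\ge c_0|P|^2$ for every polynomial $P$ of degree at most $p$. The constants are chosen in Lemma \ref{lm:batch}. For a regular batch, $Y_b$ is the least squares polynomial of degree at most $p$ for the points $(v_i,Z_i)$. Both regularity and $Y_b$ are determined by the extreme covariates and a fixed number of sums $\sum x_i^r$ and $\sum x_i^rZ_i$. These are kept exactly in $C\log n$ bits.

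{\em The table.} Each site $y\in\mathbb Z$ has a weight $w_y\in[0,m]$, initially zero. If $w_y>0$, it also has a polynomial $A_y$ and a mark $\lambda_y$. Put $\gamma=8\lceil\bar\beta\rceil+8$ and $\delta(d)=(d/m)^\gamma$. After batch $b$ we take two steps.
\begin{enumerate}
\item {\em Update}: If the batch is regular and $w_y\le m-1$ for $y=y_b$, set
\[
A_y\leftarrow\frac{w_yA_y+Y_b}{w_y+1},\qquad w_y\leftarrow w_y+1,\qquad\lambda_y\leftarrow0.
\]
\item {\em Coarsening}: For each $y$ with $w_y>0$, let $d$ be the least power of two with $d\ge\max(1,|y-y_b|)$. If $d>\lambda_y$, set $\lambda_y\leftarrow d$, round the coefficients of $A_y$ down to multiples of $\eps\delta(d)$, and set
\[
w_y\leftarrow m\delta(d)\Big(\Big\lfloor\frac{w_y}{m\delta(d)}\Big\rfloor-1\Big)_+.
\]
\end{enumerate}
Every rounding is thus paid for by a loss of weight, and entries at distance $m$ or more are erased. The table is stored with the code of Lemma \ref{lm:code} in $C(m+\log n)$ bits. If it ever overflows this space, the filter predicts the constant 1 from then on.

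{\em The reserve.} Let $\ell_*$ be the largest power of two with $\ell_*^{2\beta+2}\le m$. We also form {\em long} batches, with $h_*=\ell_*h$ and $N_*=\ell_*^2N$ in place of $h$ and $N$. The {\em reserve} is the least squares polynomial of the last regular long batch, viewed as a function of $x$. It equals 1 if there is no such batch. It takes $C\log n$ bits.

{\em Prediction.} At index $i$ let $b=\lfloor i/N\rfloor$. For a power of two $\ell\le\ell_*$, consider the groups of sites
\[
I_r=\{y_b+2r\ell,\dots,y_b+(2r+1)\ell-1\},\qquad 0\le r\le p.
\]
A site is {\em heavy} if $w_y\ge m\ell^{-2\beta-1}$, and $\ell$ is {\em usable} if at least half of the sites in each $I_r$ are heavy. Take the smallest usable $\ell$. Let $P_i$ be the polynomial of degree at most $p$ such that, for each $r$, the numbers $P_i(hy)$ and $A_y(0)$ have the same average over the heavy $y\in I_r$. If no $\ell$ is usable, $P_i$ is the reserve. The estimate at times $2i/n$ and $(2i+1)/n$ is $P_i(x_i)$, clipped to $[1/L,L]$. We call the first $\bar zN_*$ indices the {\em warm-up}.

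\subsection{Unknown smoothness}\label{unknown}

Now only $\bar\beta$ and $L$ are known. Let $\bar m$ be the largest power of two not exceeding $\min(M/C_1,n^{1/3})$, where $C_1$ is a large constant. Put
\[
h_j=2^{-j},\qquad m_j=\min(\bar m,2^j),\qquad N_j=N_04^{-j},\qquad e_j=4^j/m_j.
\]
Let $J(\beta)$ be the least $j$ with $nh_j^{2\beta}\le e_j$. The {\em levels} are the integers $J(\bar\beta)\le j\le J(1)$. For a level $j$, let $\beta_j$ be the smallest $\beta\in[1,\bar\beta]$ with $J(\beta)\le j$. The triple $(\beta_j,m_j,h_j)$ is balanced, and {\em filter $j$} is the corresponding filter above, with constants chosen for $2L$.

We run all the time the reserves of all levels and the filters of the {\em coarse} levels, those with $2^j\le\bar m$. The remaining {\em fine} levels are run one at a time, in increasing order.

Epoch $j$ begins by starting a fresh copy of filter $j$. Unless $j=J(1)$, we run one test for each level $k\ge j$ once the warm-up is over. Test $k$ cuts the subsequent indices into blocks of length $N_k$. On such a block, filter $j$ predicts with a single polynomial $P$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N_k}$ onto the polynomials of degree at most $\lceil\bar\beta\rceil-1$, evaluated at the covariates of the block. At the end of the block we add
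\begin{equation}\label{stat}
\|\Pi(Z-P)\|^2-\frac23\sum_i\Pi_{ii}Z_i^2,
\end{equation}
rounded to a multiple of $1/n$, to a sum $T_k$ that starts at zero. Epoch $j$ ends, and epoch $j+1$ begins, as soon as
\begin{equation}\label{fire}
T_k>K\,2^{-(k-j)/2}e_k\quad\mbox{for some }k\ge j,
\end{equation}
where $K$ is a large constant. The statistic (\ref{stat}) is determined by $P$ and by sums $\sum x_i^rZ_i^s$ with bounded $r$ and $s\le2$. So each test takes $C\log n$ bits.

Finally we combine $n_e\le C\log n$ experts: the coarse filters, the reserves, and the current fine filter, all clipped to $[1/L,L]$. We use the fixed-share rule of Herbster and Warmuth (1998); mixing of bandwidths by experts appears in Gu and Lafferty (2012). Start with equal weights at index $\lfloor n/4\rfloor$ and output the weighted mean. When $Z_i$ arrives, multiply the weight of an expert who predicted $a$ by $\exp\{-(Z_i-a)^2/(2\bar z^2)\}$. Then normalize, mix in a fraction $1/n$ of the uniform distribution, and round down to multiples of $n^{-4}$. The total memory is at most $C(\bar m+\log^2n)$ bits.

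\section{Optimality of the filters}

The results hold under the following conventions.
\begin{enumerate}
\item {\em Times}: ${\cal T}$ is the set of sampling times in $[1/2,1]$.
\item {\em Uniformity}: $n\ge n_0(\bar\beta,L)$, and no constant depends on $n$ or $M$. In Theorems \ref{th:low} and \ref{th:up} one may take $\bar\beta=\beta$.
\item {\em Drift}: The lower bound holds for every fixed drift, known to the filter. The upper bounds hold uniformly over unknown drifts.
\end{enumerate}

\begin{theorem}\label{th:low}
For every $M\ge1$, every drift $|\mu|\le L$, every $M$-bit filter and every $\tau\in{\cal T}$,
\[
\sup_{g\in\Sigma(\beta,L)}\PP\big(|\hat g_\tau-g_\tau|^2\ge c\,r_\beta(n,M)\big)\ge c.
\]
Moreover, $\sup_g|{\cal T}|^{-1}\sum_{\tau\in{\cal T}}E|\hat g_\tau-g_\tau|^2\ge c\,r_\beta(n,M)$.
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip\noindent
The proof uses the memory limit only at one sampling time before $\tau$. It remains valid if the state at that time is written by someone who knows $g$.

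\begin{theorem}\label{th:up}
If $M\ge C\log n$, then for a suitable balanced triple the filter of Section \ref{known} has at most $M$ bits and satisfies
\[
\sup_{g\in\Sigma(\beta,L),\,|\mu|\le L}\ \max_{\tau\in{\cal T}}E|\hat g_\tau-g_\tau|^2\le C\,r_\beta(n,M).
\]
\end{theorem}
\noindent{\bf proof:} See the appendix.

\begin{theorem}\label{th:ad}
If $M\ge C\log^2n$, the filter of Section \ref{unknown} has at most $M$ bits and satisfies, simultaneously for all $\beta\in[1,\bar\beta]$,
\[
\sup_{g\in\Sigma(\beta,L),\,|\mu|\le L}\ \frac1{|{\cal T}|}\sum_{\tau\in{\cal T}}E|\hat g_\tau-g_\tau|^2\le C\,r_\beta(n,M).
\]
\end{theorem}
\noindent{\bf proof:} See the appendix.

\section{Comparison with other estimators}

Filters are usually written with real state variables. One real number can encode the whole sample, so a lower bound for such filters needs some regularity. A weak form of stability is enough.

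\begin{corollary}
Fix $\kappa>0$. Consider a recursive filter with a fixed initial state and with states in $[-n^\kappa,n^\kappa]^d$. Suppose that for every sampling time $s<\tau$, with the later observations held fixed, $\hat g_\tau$ is an $n^\kappa$-Lipschitz function of the state at time $s$ in the maximum norm. Then, for $\tau\in{\cal T}$ and large $n$,
\[
\sup_{g\in\Sigma(\beta,L)}E|\hat g_\tau-g_\tau|^2\ge c_\kappa\,(nd\log n)^{-\beta/(\beta+1)}.
\]
\end{corollary}
\noindent{\bf proof:} Take $M=\lceil C_\kappa d\log n\rceil$. At the one time used in the proof of Theorem \ref{th:low}, round the state towards zero to multiples of $n^{-\kappa-1}$. The rounded state has at most $M$ bits. The estimate changes by at most $1/n=o(r_\beta(n,M)^{1/2})$.

\medskip
So a stable recursion needs dimension at least $c_\kappa n^{1/(2\beta+1)}/\log n$ to reach the classical rate. On the other hand, very little memory suffices to improve on exponential smoothing. For $\beta=2$, the smoothness considered by Shoji (2006), the mean squared errors are as follows.
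\begin{center}
\begin{tabular}{ll}
\hline
exponential smoothing & $n^{-1/2}$\\
best filter with $C\log n$ bits & $(n\log n)^{-2/3}$\\
best filter with $n^a$ bits, $0<a\le1/5$ & $n^{-2(1+a)/3}$\\
best estimator with unlimited memory & $n^{-4/5}$\\
\hline
\end{tabular}
\end{center}

\section{Concluding remarks}

We have found the exact order of the error in volatility filtering as a function of the sample size and the memory. Recursion and automatic bandwidth choice cost nothing in rate, whereas a small state costs a power of $n$.

The results assume bounded coefficients, a volatility bounded away from zero, and $\beta\ge1$. The constants are not sharp, and we have not studied the filters numerically. We leave open the exact rate for $M<C\log n$, and adaptation at a single prescribed time or with fewer than $C\log^2n$ bits.

\section{Appendix for proofs}

An event is {\em negligible} if its probability is $O(n^{-q})$ for every $q$. We use two known facts about Brownian motion on an interval of length $T$. The supremum over levels of its local time has expectation at most $C\sqrt T$ (Barlow and Yor, 1982). For $\gamma>2$, the supremum over partitions of the sum of the $\gamma$th powers of its absolute increments has $L^q$ norm at most $C_{\gamma,q}T^{\gamma/2}$ for every $q$ (L\'epingle, 1976).

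\subsection{The lower bound}

\noindent{\bf proof of Theorem \ref{th:low}:}
We reduce the problem to a version of the index problem of communication complexity; see Kremer et al (1999).

{\em Step 1: scales.} Put $\delta_0=1/100$, $K_0=2/\delta_0^2$, $m=K_0M$ and $h_0=(nm)^{-1/(2\beta+2)}$. If $mh_0\le1/2$, let $h=h_0$ and $M'=M$, and let $s$ be a sampling time with $T=\tau-s\in[m^2h^2,2m^2h^2]$. Otherwise let $h=n^{-1/(2\beta+1)}$, $s=0$, $T=\tau$ and $M'=0$. In both cases the state $S$ at time $s$ takes at most $2^{M'}$ values. Since $nh_0^{2\beta+1}=1/(mh_0)$, we have in both cases
\begin{equation}\label{scales}
h\ge n^{-1/3},\quad h^{2\beta}\ge c\,r_\beta(n,M),\quad nh^{2\beta+1}\sqrt T\le2,\quad \frac{(M'+1)h}{\sqrt T}\le\delta_0^2.
\end{equation}

{\em Step 2: the prior.} Let $\psi$ be smooth and supported in $[1/4,3/4]$, with $\psi'=1$ on $[0.4,0.6]$. For a small constant $a>0$ and independent uniform signs $(\omega_j)_{j\in\mathbb Z}$, put
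\[
\psi_j(x)=ah^{\beta+1}\psi(x/h-j),\qquad F_\omega(x)=x+\sum_j\omega_j\psi_j(x),\qquad g_\omega=(F_\omega')^{-2}.
\]
The map $F_\omega$ is an increasing diffeomorphism. It maps each $B_j=[(j+\frac14)h,(j+\frac34)h]$ onto itself and is the identity elsewhere. The $r$th derivative of $g_\omega-1$ is bounded by $Cah^{\beta-r}$ for $r\le p+1$. Hence $g_\omega\in\Sigma(\beta,L)$ for small $a$.

Let $W$ be a Brownian motion independent of $(\omega,U)$. Then $X=F_\omega^{-1}(W)$ has volatility function $g_\omega$ and a drift bounded by $Cah^{\beta-1}\le L$. We shall prove that in this model, averaging over $\omega$,
\begin{equation}\label{goal}
\PP(|\hat g_\tau-g_\tau|\ge2ah^\beta)\ge0.03.
\end{equation}
By Girsanov's theorem and the Cauchy--Schwarz inequality, an event of probability $\pi$ in this model has probability at least $c\pi^2$ when the drift is changed to $\mu$. The prior does not depend on $\tau$, so (\ref{goal}) gives both assertions.

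{\em Step 3: the later data form a product channel.} Write $W_k$ for $W_{k/n}$, and put $k_0=ns$ and $k_1=n\tau$. Let ${\cal P}=\sigma(U,W_t:t\le s)$. For $k_0<k\le k_1$, record the label $j$ if $W_k\in B_j$, and record $W_k$ itself if it lies in no $B_j$. Let ${\cal O}$ be generated by ${\cal P}$ and these records. Then ${\cal O}$ is independent of $\omega$ and determines $J=\lfloor X_\tau/h\rfloor=\lfloor W_{k_1}/h\rfloor$.

Let $E_1\in{\cal O}$ be the event that no two consecutive records are different labels. Its complement is negligible, as $nh^2\ge n^{1/3}$. Given ${\cal O}$, the labelled coordinates have density proportional to $\prod_k\exp\{-n(w_k-w_{k-1})^2/2\}$ on a product of intervals. On $E_1$ each factor involves at most one label. So the vectors $W^{(j)}$ of coordinates with label $j$ are conditionally independent, with laws $\nu_j$, say. The corresponding vector of observations $X^{(j)}$ is the image of $W^{(j)}$ under $({\rm id}+\omega_j\psi_j)^{-1}$. Call its law $\nu_j^{\pm}$ according to the sign $\omega_j$. A change of variables gives
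\[
\frac{d\nu_j^\pm}{d\nu_j}=\prod_{k_0<k\le k_1}(1\pm\psi_j'(W_k))\exp\Big\{\mp n(W_k-W_{k-1})\Delta_k-\frac n2\Delta_k^2\Big\}.
\]
Here $\Delta_k=\psi_j(W_k)-\psi_j(W_{k-1})$, except that $\Delta_{k_0+1}=\psi_j(W_{k_0+1})$. When we add the two Kullback--Leibler divergences, the linear terms cancel. Pinsker's inequality then bounds the total variation distance on $E_1$:
\begin{align*}
{\rm TV}(\nu_j^+,\nu_j^-)^2&\le{\rm KL}(\nu_j\|\nu_j^+)+{\rm KL}(\nu_j\|\nu_j^-)\\
&=E\Big[\sum_k\big\{-\log(1-\psi_j'(W_k)^2)+n\Delta_k^2\big\}\,\Big|\,{\cal O}\Big]\\
&\le Ca^2h^{2\beta}E[nh^2+\Gamma_j\,|\,{\cal O}],
\end{align*}
where $\Gamma_j=\sum_k{\bf1}\{W_{k-1}\in B_j\mbox{ or }W_k\in B_j\}(1+n(W_k-W_{k-1})^2)$.

We claim that $E\sup_j\Gamma_j\le Cnh\sqrt T$. The event that $W$ oscillates by more than $h/8$ in some sampling interval is negligible, and $\sup_j\Gamma_j$ has $L^2$ norm $O(n)$. Off this event, with $B_j'$ the $h/8$-neighborhood of $B_j$,
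\[
\Gamma_j\le2\sum_k{\bf1}\{W_{k-1}\in B_j'\}+\sum_k{\bf1}\{W_{k-1}\in B_j'\}(n(W_k-W_{k-1})^2-1).
\]
The first sum is at most $n$ times the time spent in $[jh,(j+1)h]$ during $[s,\tau]$. Hence it is at most $nh$ times the maximal local time. The second sums are martingales whose second moments add up, over $j$, to at most $2nT$. Their supremum therefore has expectation at most $\sqrt{2nT}\le Cnh\sqrt T$. This proves the claim.

By (\ref{scales}), $E[{\bf1}_{E_1}\sup_j{\rm TV}(\nu_j^+,\nu_j^-)^2]\le Ca^2$. So for small $a$ the event
\[
E_2=E_1\cap\{\sup_j{\rm TV}(\nu_j^+,\nu_j^-)\le\delta_0\}\in{\cal O}
\]
has probability at least $1-\delta_0$.

{\em Step 4: erasures.} On $E_2$ we can write $\nu_j^\pm=(1-\delta_0)\tilde\nu_j+\delta_0\tilde\nu_j^\pm$ with probability measures $\tilde\nu_j,\tilde\nu_j^\pm$. Take independent Bernoulli$(\delta_0)$ variables $\iota_j$, independent of $(\omega,W,U)$. On $E_2$, draw $X^{(j)}$ afresh, from $\tilde\nu_j$ if $\iota_j=0$ and from $\tilde\nu_j^{\omega_j}$ if $\iota_j=1$. This does not change the joint law of ${\cal O}$, $\omega$, $S$ and the observations. Put
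\[
\bar\omega_j=E[\omega_j\,|\,{\cal P},S,(\iota_l,\iota_l\omega_l)_{l\in\mathbb Z}].
\]
On $E_2$, the observations after $s$ are built from these conditioning variables and from independent randomness. So $\bar\omega_J$ is still the conditional mean of $\omega_J$ when ${\cal O}$ and these observations are given as well.

Given ${\cal P}$ and $(\iota_l,\iota_l\omega_l)_l$, the signs with $\iota_j=0$ are independent and uniform. Their mutual informations with $S$ therefore add up to at most $M'\log2$. By Pinsker's inequality, each is at least half the conditional mean of $\bar\omega_j^2$. Also, $J$ is independent of $(\omega,\iota,S)$ given ${\cal P}$, and $\PP(J=j|{\cal P})\le h/\sqrt{2\pi T}$. Hence
\[
E[\bar\omega_J^2{\bf1}\{\iota_J=0\}]\le M'h/\sqrt T\le\delta_0^2.
\]

Let $E_3=\{X_\tau/h-J\in[0.4,0.6]\}$. Since $|X-W|\le0.05h$ and $\sqrt T/h\ge10^4$, we have $\PP(E_3)\ge0.09$. On $E_3$, $g_\tau=(1+\omega_Jah^\beta)^{-2}$, and the two possible values differ by at least $4ah^\beta$. On $E_2\cap E_3$ the error is thus at least $2ah^\beta$ with conditional probability at least $(1-|\bar\omega_J|)/2$. Integrating over $E_2\cap E_3\cap\{\iota_J=0\}$ gives at least $(0.09-3\delta_0)/2=0.03$. This proves (\ref{goal}).

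\subsection{The upper bound}

The lemmas of this subsection concern a balanced triple and $g\in\Sigma(\beta,L)$. They hold uniformly in $\beta\le\bar\beta$ and in the starting point $|X_0|\le\sqrt n$, which will be needed for restarts.

Let $V=F(X)$, where $F(x)=\int_0^xg^{-1/2}$. The map $F$ is bi-Lipschitz with a Lipschitz derivative. By the It\^o--Tanaka formula, $V$ is a Brownian motion with bounded drift. Let $\QQ$ be the measure under which $V$ has no drift. The density $d\PP/d\QQ$ has bounded moments of every order, so for every $\eta\in(0,1)$,
\begin{equation}\label{PQ}
\PP(A)\le C_\eta\QQ(A)^{1-\eta}.
\end{equation}
Let $\G$ be generated by all the $X_{2i/n}$. Put $f_i=E[Z_i|\G]$ and $\alpha=\bar\beta/(2\bar\beta+1)\in[1/3,1/2)$. By (\ref{bal}), $n^{-\alpha}\le C\eps$.

\begin{lemma}\label{lm:reg}
The $Z_i$ are independent given $\G$. There is an event $\Omega_0\in\G$, with negligible complement, on which no $x_i$ is clipped and, for all $i$,
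\[
|f_i-g(x_i)|\le n^{-\alpha},\qquad|E[Z_i^2|\G]-3g(x_i)^2|\le n^{-\alpha},\qquad E[Z_i^4|\G]\le C.
\]
\end{lemma}
\noindent{\bf proof:} Independence follows from the Markov property. Put $\chi=\frac n2(V_{2i/n}-2V_{(2i+1)/n}+V_{(2i+2)/n})^2$. Under $\QQ$ it is $\chi_1^2$ distributed and independent of $\G$. Expanding $F^{-1}$ shows that $Z_i^r-g(x_i)^r\chi^r$ is $O(n^{-1/2})$ in every $L^q(\QQ)$, for $r=1,2,4$. The rounding, clipping and truncation contribute less than this.

Let $D$ be the Girsanov factor of the interval $[2i/n,(2i+2)/n]$. In every $L^q(\QQ)$ we have $D-1=O(n^{-1/2})$ and $1/D=O(1)$. By Bayes' formula,
\[
E[Z_i^r|\G]-g(x_i)^rE_\QQ\chi^r=\frac{E_\QQ\big[D(Z_i^r-g(x_i)^r\chi^r)+(D-1)g(x_i)^r(\chi^r-E_\QQ\chi^r)\,\big|\,\G\big]}{E_\QQ[D|\G]}.
\]
Since $1/E_\QQ[D|\G]\le E_\QQ[1/D|\G]$, this is $O(n^{-1/2})$ in every $L^q(\QQ)$. Markov's inequality, a union bound and (\ref{PQ}) complete the proof.

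\medskip
Let $\theta_y$ be the Taylor polynomial of degree $p$ of $v\mapsto g(h(y+v))$ at $0$. For real $v$ and $z\ge1$,
\begin{equation}\label{taylor}
|g(h(y+v))-\theta_y(v)|\le C\eps|v|^\beta,\qquad|\theta_{y+z}-\theta_y(z+\cdot)|\le C\eps z^\beta.
\end{equation}

\begin{lemma}\label{lm:batch}
The constants $C_0,c_0$ can be chosen so that the following holds. For each batch $b$ there is an event ${\cal E}_b$, determined by the increments of $V$ over that batch, with $\QQ({\cal E}_b)\ge c$, such that the batch is regular on ${\cal E}_b\cap\Omega_0$. On $\Omega_0$, every regular batch satisfies
\[
\big|E[Y_b|\G]-\theta_{y_b}\big|\le C\eps,\qquad E\big[\,|Y_b-E[Y_b|\G]|^2\,\big|\,\G\big]\le Cm\eps^2.
\]
The same holds for long batches, with $m$ replaced by $1$ and $\eps$ by $\eps_*=\eps\ell_*^\beta$.
\end{lemma}
\noindent{\bf proof:} A batch occupies a time interval $[t_0,t_0+H]$, where $H=2N/n\asymp h^2$. Let ${\cal E}_b$ be the event that
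\[
|(V_{t_0+uH}-V_{t_0})/h-u|\le1/(8p+8)\quad\mbox{for all }u\in[0,1].
\]
Its probability is bounded below. On ${\cal E}_b\cap\Omega_0$ the $v_i$ are bounded. The indices with $(2p+2)u\in[2r,2r+1]$, $0\le r\le p$, form $p+1$ groups of size at least $cN$, and values $v_i$ from different groups differ by at least $c$. By Lagrange interpolation, $|P(v_i)|\ge c|P|$ throughout at least one group. This gives regularity.

In a regular batch, each coefficient of $Y_b$ is a combination of the $Z_i$ with $\G$-measurable weights of size $O(1/N)$, and polynomials are reproduced exactly. The bounds now follow from Lemma \ref{lm:reg}, (\ref{taylor}) and (\ref{bal}). For long batches use $1/N_*\asymp\eps_*^2$.

\medskip
In the next three lemmas the table is run without a limit on its space. Its weights and marks are $\G$-measurable.

\begin{lemma}\label{lm:inv}
On $\Omega_0$, after any batch, the entries with $w_y>0$ satisfy $|A_y-\theta_y-\xi_y|\le C\eps$. Here the polynomials $\xi_y$ are centered and independent given $\G$, and $E[|\xi_y|^2|\G]\le Cm\eps^2/w_y$.
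\end{lemma}
\noindent{\bf proof:} Let $A_y^0$ follow the same recursion, with the same weights but without rounding its coefficients. It is a convex combination, with $\G$-measurable weights, of the $Y_b$ with site $y$. So $\xi_y=A_y^0-E[A_y^0|\G]$ are conditionally independent, and $|E[A_y^0|\G]-\theta_y|\le C\eps$.

Let $v=Cm\eps^2$ bound the conditional variance of a coefficient of $Y_b$. Then each coefficient of $A_y^0$ has conditional variance at most $v/w_y$. Indeed, decreasing the weight preserves this bound, and an update gives $(wv+v)/(w+1)^2=v/(w+1)$.

It remains to control the rounding. We claim that always
\[
|A_y-A_y^0|\le\eps(2-w_y/m).
\]
A coarsening that does not erase the entry adds at most $\eps\delta(d)$ to the left side. It lowers $w_y$ by at least $m\delta(d)$, so it adds at least as much to the right side. An update multiplies the left side by $w/(w+1)$. Since $w(2-w/m)$ increases on $[0,m]$, the claim is again preserved. This completes the proof.

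\begin{lemma}\label{lm:code}
For every $q$ there is a constant $C_q$ such that, with probability $1-O(n^{-q})$, the table after every batch has a code of length at most $C_q(m+\log n)$. The code does not depend on $g$ or $\mu$.
\end{lemma}
\noindent{\bf proof:} We code differences of neighboring Taylor polynomials, as in the entropy bound of Kolmogorov and Tikhomirov (1959). An integer $k$ is written in a self-delimiting code of length $O(\log(2+|k|))$.

Write $y_b$, and one bit for each $|y-y_b|<m$ to say whether $w_y>0$. For the nonempty entries write $\log_2(m/\lambda_y)$ and the integer $w_y/(m\delta(\lambda_y))\le(m/\lambda_y)^\gamma$. Since $\lambda_y\ge\max(1,|y-y_b|)$,
\begin{equation}\label{sumlog}
\sum_{y:\,w_y>0}\log(2m/\lambda_y)\le Cm.
\end{equation}
So far we have used $C(m+\log n)$ bits.

The coefficients of $A_y$ are multiples of $\eps\delta(\lambda_y)$ and are bounded by $C\bar z$. Write the leftmost entry directly, in $C\log n$ bits. For consecutive nonempty sites $y'<y$, with $z=y-y'$, round $A_{y'}(z+\cdot)$ to the grid of $A_y$ and write the difference in grid units. By (\ref{taylor}) and Lemma \ref{lm:inv}, on $\Omega_0$,
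\[
|A_y-A_{y'}(z+\cdot)|\le Cz^\beta(\eps+|\xi_y|+|\xi_{y'}|).
\]
Put $\zeta_y=|\xi_y|\delta(\lambda_y)^{1/2}/\eps$. The gaps $z$ add up to at most $2m$. With (\ref{sumlog}), the total length is therefore at most
\[
C(m+\log n)+C\sum_y\log(1+\zeta_y).
\]
A nonempty entry has $w_y\ge m\delta(\lambda_y)$, so $E[\zeta_y|\G]\le C$. By conditional independence, $E[\prod_y(1+\zeta_y)|\G]\le e^{Cm}$. Hence the last sum exceeds $Cm+(q+1)\log n$ with conditional probability at most $n^{-q-1}$. A union bound over the batches completes the proof.

\begin{lemma}\label{lm:heavy}
Let $i$ be an index after the warm-up, and put $t=2i/n$. For every power of two $\ell\le\ell_*$,
\[
\PP(\ell\mbox{ is not usable at }i)\le Ct^{-1/2}\ell^{-2\beta-1/2}.
\]
\end{lemma}
\noindent{\bf proof:} We may assume $\ell\ge2$. Put $b=\lfloor i/N\rfloor$ and $w=m\ell^{-2\beta-1}$, so that $\ell\le w\le m/8$. By Markov's inequality, it suffices to prove the bound for $\PP(w_y<w)$, where $y=y_b+z$ and $0\le z<(2p+1)\ell$ is fixed. We look at the last
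\[
D=\min(\lfloor b/2\rfloor,\lfloor m^2\ell^{-1/2}\rfloor)
\]
batches. Since $b\asymp t/h^2\ge tm^2$, we have $c\sqrt t\,m\ell^{-1/4}\le\sqrt D\le m\ell^{-1/4}$. Call a regular batch with site $y$ a {\em visit}, and let ${\cal N}$ be the number of visits among these $D$ batches.

{\em Loss of weight.} A coarsening with parameter $d$ removes weight at most $2m\delta(d)$. From a visit $b'$ until just before the next visit, or until the present, the parameters used at $y$ are increasing powers of two. If the last one is used after batch $b''$, it is at most $2\max(1,|y_{b''}-y_{b'}|)$. So the weight lost in this period is at most $Cm^{1-\gamma}(1+|y_{b''}-y_{b'}|^\gamma)$. The intervals $[b',b'']$ are disjoint, and $|y_{b''}-y_{b'}|$ is at most $1$ plus $C/h$ times the corresponding absolute increment of $V$. By the variation bound, the total loss ${\cal L}$ since the first of these visits satisfies
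\[
\|{\cal L}\|_{L^q(\QQ)}\le C_qm^{1-\gamma}D^{\gamma/2}\le C_qm\ell^{-\gamma/4}\le C_qw/\ell.
\]
Every visit adds 1 to the weight, unless the weight exceeds $m-1$ at that moment. Thus $w_y\ge\min({\cal N},m-1)-{\cal L}$, and for every $q$,
\begin{equation}\label{split}
\QQ(w_y<w)\le\QQ({\cal N}<2w)+C_q\ell^{-q}.
\end{equation}

{\em Number of visits.} Reverse time by putting $R_u=V_{(b-u)H}/\sqrt H$ for $0\le u\le D$. Let $\mathbb W_v$ be the law of Brownian motion from $v$. Under $\QQ$ the law of $R$ is $\varphi(R_D)\int\mathbb W_v\,dv$, where $\varphi$ is a Gaussian density of variance $b-D\ge D$. By scaling, $\int\|\varphi(R_D)\|_{L^{1/\eta}(\mathbb W_v)}dv\le C_\eta$. H\"older's inequality gives
\begin{equation}\label{rev}
\QQ(R\in A)\le C_\eta\sup_v\mathbb W_v(A)^{1-\eta}.
\end{equation}
On $\Omega_0$, batch $b-k$ has site $y$ exactly when $R_k$ lies in a certain interval $I$. This interval is determined by $R_0$, has length at least $c$, and has its center within $C\ell$ of $R_0$. The event ${\cal E}_{b-k}$ depends on the increments of $R$ over $[k,k+1]$.

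Under $\mathbb W_v$, extend $R$ and these events to all times, and make successive trials. In a trial we wait until $R$ hits the center of $I$, and let $k$ be the first integer time from then on. The trial ends at time $k+1$. It succeeds if $R_k\in I$ and ${\cal E}_{b-k}$ occurs. Each trial succeeds with conditional probability at least $c$. So $\lceil Cw\rceil$ trials give at least $2w$ successes, except with probability $e^{-cw}\le e^{-c\ell}$.

By the reflection principle, the duration of a trial started at distance $d$ from the center, truncated at $D$, has mean at most $C(1+d)\sqrt D$. The first trial has $d\le C\ell\le Cw$, and the others have $Ed\le2$. By Markov's inequality, the trials last longer than $D$ in total with probability at most
\[
Cw/\sqrt D\le Ct^{-1/2}\ell^{-2\beta-3/4}.
\]
On $\Omega_0$, each success completed by time $D$ is a visit. Combining these bounds with (\ref{split}), (\ref{rev}) and (\ref{PQ}) for small $\eta$ completes the proof.

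\begin{lemma}\label{lm:risk}
The filter of Section \ref{known}, with $C(m+\log n)$ bits, satisfies
\[
E(P_i(x_i)-g(x_i))^2\le C\eps^2(n/i)^{1/2}
\]
for every $i$ after the warm-up. Outside a negligible event, the squared error of the reserve at all such $i$ is at most $m\eps^2(\log n)^C$.
\end{lemma}
\noindent{\bf proof:} Suppose $\ell$ is usable, and write $P_i$ in the variable $(x/h-y_b)/\ell$. The sites of $I_r$ then lie in $[2r,2r+1)$. The linear system defining $P_i$ has bounded entries. By multilinearity, its determinant is an average of Vandermonde determinants, each at least 1. So $P_i$ exists, and the inverse matrix is bounded.

In particular, all predictions are bounded by $C\bar z(n/h)^p\le n^C$. We may thus discard $\Omega_0^c$, the overflow event of Lemma \ref{lm:code} with a large fixed $q$, and the negligible event that $\bar z$ consecutive long batches are irregular.

By Lemma \ref{lm:inv} and (\ref{taylor}), the average of $A_y(0)-\theta_{y_b}(y-y_b)$ over the heavy sites of $I_r$ is $O(\eps\ell^\beta)$ plus a conditionally centered term. The conditional variance of that term is at most
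\[
\frac2\ell\cdot\frac{Cm\eps^2}{m\ell^{-2\beta-1}}\le C\eps^2\ell^{2\beta}.
\]
Let $\hat\ell$ be the smallest usable $\ell$, with $\hat\ell=2\ell_*$ if there is none. Using Lemma \ref{lm:batch} in the latter case, the mean squared error given $\G$ is at most
\[
C\eps^2\hat\ell^{2\beta}(1+d+d_*)^{2\beta}.
\]
Here $d=|x_i/h-y_b|$, and $d_*$ is the distance from $x_i/h_*$ to the site of the reserve. Under $\QQ$, the number of long batches back to the last occurrence of their event ${\cal E}$ has a geometric tail. Hence $d$ and $d_*$ have bounded moments of all orders under $\QQ$, and so under $\PP$. If $\hat\ell=2\ell$, then $\ell$ is not usable. By Lemma \ref{lm:heavy} and H\"older's inequality with small $\eta$, the mean squared error is at most
\[
C\eps^2\Big\{1+\sum_{\ell=1,2,4,\dots}\ell^{2\beta}\big(t^{-1/2}\ell^{-2\beta-1/2}\big)^{1-\eta}\Big\}\le C\eps^2t^{-1/2}.
\]

For the last assertion, outside a negligible event we have $d_*\le\bar z^2$ for all $i$ after the warm-up. By Hoeffding's inequality given $\G$, we may also assume that the coefficients from all regular long batches are within $\bar z^2\eps_*$ of their conditional means. Since $\eps_*^2\le m\eps^2$, the proof is complete.

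\medskip
\noindent{\bf proof of Theorem \ref{th:up}:}
Let $m$ be the largest power of two not exceeding $\min(M/C_1,n^{1/(2\beta+1)})$, with $C_1$ large. Let $h$ be the largest power of two not exceeding $(nm)^{-1/(2\beta+2)}$. The triple is balanced, the filter has at most $M$ bits, and $\eps^2\asymp r_\beta(n,M)$. The warm-up has length $o(n)$, so Lemma \ref{lm:risk} applies at $i=\lfloor n\tau/2\rfloor$. Clipping does not increase the error, and $E(g(x_i)-g_\tau)^2\le C/n$. This completes the proof.

\subsection{Adaptation}

We use the following consequence of Hoeffding's lemma and the maximal inequality for positive supermartingales. If each $a_i$ is measurable with respect to $\G\vee\sigma(Z_0,\dots,Z_{i-1})$, then for $u>0$,
\begin{equation}\label{hoef}
\PP\Big(\exists\,i':\ \Big|\sum_{i<i'}a_i(Z_i-f_i)\Big|>\frac18\sum_{i<i'}a_i^2+\bar z^2u\Big)\le2e^{-u}.
\end{equation}

\begin{lemma}\label{lm:test}
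Let $g\in\Sigma(\beta,L)$ for some $\beta\in[1,\bar\beta]$. Start filter $j$ from $|X_0|\le\sqrt n$, and run it and test $k\ge j$ without stopping. Let $\Lambda_k$ be the running sum of $\|\Pi(f-P)\|^2$ over the completed blocks. There is a random variable $\Xi_k\ge0$ with $E\Xi_k\le C2^k$ such that at all times
\[
|T_k-\Lambda_k|\le\Lambda_k/4+\Xi_k.
\]
\end{lemma}
\noindent{\bf proof:} Up to a rounding error of at most 1, $T_k-\Lambda_k$ is the sum over the blocks of
\[
2\langle\Pi(f-P),Z-f\rangle+\Big\{\|\Pi(Z-f)\|^2-\frac23\sum_i\Pi_{ii}Z_i^2\Big\}.
\]
The vector $\Pi(f-P)$ is determined by $\G$ and the responses before the block. By (\ref{hoef}), the running sum of the first terms is bounded in absolute value by $\Lambda_k/4$ plus a variable of mean at most $C\bar z^2$. This is at most $C2^k$, because $2^k\ge n^{1/(2\bar\beta+2)}$.

The terms in braces are independent given $\G$. Their conditional mean is $\sum_i\Pi_{ii}(\frac13E[Z_i^2|\G]-f_i^2)$. Since $\Pi$ has bounded rank, Lemma \ref{lm:reg} shows that on $\Omega_0$ this mean is $O(n^{-1/3})$ and the conditional variance is $O(1)$. There are at most $4^k$ blocks, and $2^k\le Cn^{1/3}$. By Doob's inequality, the maximal absolute partial sum has mean at most $C(4^kn^{-1/3}+2^k)\le C2^k$. The contribution of $\Omega_0^c$ is $O(1)$. This completes the proof.

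\medskip
\noindent{\bf proof of Theorem \ref{th:ad}:}
Let $g\in\Sigma(\beta,L)$ and $J=J(\beta)$. The triple $(\beta,m_J,h_J)$ is balanced, and
\[
e_J\asymp nh_J^{2\beta}\asymp n\,r_\beta(n,M),\qquad n^{1-2\alpha}\le Ce_J.
\]
By the {\em loss} of predictions $a_i$ on a set of indices we mean $\sum_i(a_i-f_i)^2$. By Lemma \ref{lm:reg}, we can pass between $f_i$ and $g(x_i)$, and hence clip the predictions, at the cost of a constant factor and an additive $Ce_J$. So it suffices to show that the output has expected loss at most $Ce_J$ on the indices $\lfloor n/4\rfloor\le i<\lfloor n/2\rfloor$. The at most two remaining sampling times add only $O(1/n)$ to the average. All losses are at most $n^C$, so we may ignore negligible events such as $\sup_t|X_t|>\sqrt n$.

For $j\ge J$ we have $\beta_j\le\beta$, and thus $g\in\Sigma(\beta_j,2L)$. Summing the bound of Lemma \ref{lm:risk} gives
\begin{equation}\label{good}
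E[\mbox{loss of filter $j$ after its warm-up}]\le Ce_j\qquad(j\ge J).
\end{equation}
We first find a sequence of experts, chosen in hindsight, that has at most $C\log n$ switches and expected loss at most $Ce_J$. If $J$ is coarse, filter $J$ does this by (\ref{good}). Suppose then that $J$ is fine. Epochs begin at stopping times, so (\ref{good}) and Lemma \ref{lm:test} hold conditionally on the past at the start of each epoch.

{\em Epochs $j\ge J$.} Since $e_k=4^{k-j}e_j$, all thresholds in (\ref{fire}) are at least $Ke_j$. Also, $\Lambda_k$ never exceeds the loss in (\ref{good}). By Lemma \ref{lm:test}, Markov's inequality and $\bar m\le2^j$, a test ends epoch $j$ with conditional probability at most
\[
\frac CK+\sum_{k\ge j}\frac{C2^k\,2^{(k-j)/2}\,\bar m}{K4^k}\le\frac CK.
\]
Choose $K$ so that this is at most $1/8$. The expected loss of these epochs after their warm-ups is then at most $\sum_{j\ge J}8^{-(j-J)}Ce_j\le Ce_J$.

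{\em Epochs $j<J$.} In such an epoch, consider the completed blocks of test $J$, omitting the last one if it triggers that test. They cover all the indices after the warm-up except at most $N_J$. Since $P$ lies in the range of $\Pi$, Lemma \ref{lm:test} bounds their loss by
\[
\frac43\big(K2^{-(J-j)/2}e_J+\Xi_J\big)+\sum_{\rm blocks}\|(I-\Pi)f\|^2.
\]
We sum this over the epochs. The first terms give $Ce_J$. There are at most $J-\log_2\bar m\le2^J/\bar m$ such epochs, so the terms $\Xi_J$ have total mean at most $C4^J/\bar m=Ce_J$.

For a block starting at time $t_0$, comparison with a Taylor polynomial of $g$ gives, on $\Omega_0$,
\[
\|(I-\Pi)f\|^2\le C\sum_i\big(n^{-2\alpha}+|X_{2i/n}-X_{t_0}|^{2\beta}\big).
\]
Given the past at $t_0$, the right side has mean at most $CN_Jh_J^{2\beta}$. At most $n/N_J+C\log n$ blocks of test $J$ are ever begun. So the last terms also have total mean at most $Ce_J$.

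{\em The remaining indices.} These are the warm-ups and the final pieces of the epochs $j<J$. For a fine level $j$, the long batches have length at most $Cn^{1-1/(\beta_j+1)}$, while $\bar m\le2^j\le Cn^{1/(2\beta_j+1)}$. Hence the remaining indices form at most $C\log n$ intervals, of total length at most $n^{1-c}/\bar m$. On them we use the permanent reserve of level $J$, whose own warm-up ends before $\lfloor n/4\rfloor$. By Lemma \ref{lm:risk}, its squared error is at most $\bar m(e_J/n)(\log n)^C$. Its loss on these intervals is therefore at most $e_J$. This gives the required sequence of experts.

{\em Aggregation.} Let $\hat a_i$ be the output. Let $a_i$ be the predictions of a fixed sequence of experts with at most $n_s=\lceil C\log n\rceil$ switches. For $z\in[0,\bar z]$, the function $a\mapsto\exp\{-(z-a)^2/(2\bar z^2)\}$ is concave on $[0,\bar z]$. So the normalizing constant at step $i$ is at most $\exp\{-(Z_i-\hat a_i)^2/(2\bar z^2)\}$. Follow the normalized weight along the sequence. It starts at $1/n_e$ and never exceeds 1. Mixing and rounding multiply it by at least $1-2/n$ at an ordinary step, and by at least $1/(2nn_e)$ at a switch. Therefore
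\[
\sum_i(Z_i-\hat a_i)^2\le\sum_i(Z_i-a_i)^2+C\bar z^2\log^2n.
\]
Equivalently,
\[
\sum_i(\hat a_i-f_i)^2\le\sum_i(a_i-f_i)^2+2\sum_i(\hat a_i-a_i)(Z_i-f_i)+C\bar z^2\log^2n.
\]
Apply (\ref{hoef}) with $u=\log^3n$, and take a union bound over the at most $(nn_e)^{n_s+1}$ sequences. Use also $(\hat a_i-a_i)^2\le2(\hat a_i-f_i)^2+2(a_i-f_i)^2$. Outside a negligible event we obtain, for all these sequences at once,
\[
\sum_i(\hat a_i-f_i)^2\le3\sum_i(a_i-f_i)^2+(\log n)^C.
\]
Take the sequence found above. Since $e_J\ge cn^{1/(2\bar\beta+1)}$, the expected loss of the output is at most $Ce_J$. This completes the proof.

\section*{References}
\begin{description}
\item{} Barlow, M. T. and Yor, M. (1982). Semi-martingale inequalities via the Garsia--Rodemich--Rumsey lemma, and applications to local times. {\em Journal of Functional Analysis} {\bf 49}, 198-229.

\item{} Berg, T., Ordentlich, O. and Shayevitz, O. (2023). Statistical inference with limited memory: a survey. arXiv:2312.15225.

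\item{} Davis, W. (2023). Reconstruction of stochastic dynamics from large streamed datasets. arXiv:2307.00445.

\item{} Fan, J. and Zhang, C. (2003). A reexamination of diffusion estimators with applications to financial model validation. {\em Journal of the American Statistical Association} {\bf 98}, 118-134.

\item{} Figueroa-L\'opez, J. E. and Li, C. (2020). Optimal kernel estimation of spot volatility of stochastic differential equations. {\em Stochastic Processes and their Applications} {\bf 130}, 4693-4720.

\item{} Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. {\em Journal of Applied Probability} {\bf 30}, 790-804.

\item{} Gu, H. and Lafferty, J. (2012). Sequential nonparametric regression. arXiv:1206.6408.

\item{} Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. {\em Machine Learning} {\bf 32}, 151-178.

\item{} Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. {\em Bernoulli} {\bf 5}, 447-481.

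\item{} Jacod, J. (2000). Non-parametric kernel estimation of the coefficient of a diffusion. {\em Scandinavian Journal of Statistics} {\bf 27}, 83-96.

\item{} Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. {\em Uspekhi Matematicheskikh Nauk} {\bf 14}(2), 3-86.

\item{} Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. {\em Computational Complexity} {\bf 8}, 21-49.

\item{} L\'epingle, D. (1976). La variation d'ordre $p$ des semi-martingales. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} {\bf 36}, 295-316.

\item{} Nelson, D. B. and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. {\em Econometrica} {\bf 62}, 1-41.

\item{} Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

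\item{} Shoji, I. (2006). Semiparametric estimation of volatility functions of diffusion processes from discretely observed data. arXiv:math/0605778.

\item{} Zhu, Y. and Lafferty, J. (2015). Quantized nonparametric estimation over Sobolev ellipsoids. arXiv:1503.07368.
\end{description}

\end{document}
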